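# Exact Training Thresholds for Sparse FDD Massive MIMO Channels with Partial Support Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—Analyses of compressed channel acquisition usually count the pilots consumed by one estimator with one pilot ensemble. We determine, to leading order, the smallest count over all pilots and all estimators. A single user has an exactly sparse angular channel, with $s$ independent Rayleigh-faded paths among $M$ bins. A support estimate of size $O(s)$ misses a known number $u$ of the paths. We let $s$, $M/s$ and the signal-to-noise ratio (SNR) tend to infinity, with SNR $=(M/s)^{\gamma+o(1)}$, and require the normalized mean-square error to vanish. The minimum training length is then asymptotic to $\max\{s,\,u/(1-e^{-\gamma})\}$ without feedback (for $\gamma>0$), and to $\max\{s,\,u/(1-e^{-\gamma}/2)\}$ with ideal feedback. The second formula also holds at $\gamma=0$, however slowly the SNR grows, provided that $s$ outgrows every power of $\log M$. In that case the threshold is $2s$ without support information, and knowing half of the support is as good as knowing all of it.**

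***Index Terms*—Massive MIMO, FDD, channel estimation, partial support information, adaptive compressed sensing, interference cancellation, phase transition.**

## I. Introduction

A base station (BS) operating in frequency-division duplexing (FDD) must learn its downlink channels from downlink pilots. With $M$ antennas, orthogonal training takes $M$ symbols. If the channel occupies only $s$ angular bins and a genie names them, $s$ symbols suffice. A real BS lies between these cases, because its estimate of the occupied bins is only partly correct.

Shen, Zhang, Alsusa and Letaief [1] asked how much training this situation requires. They considered a support estimate of size $\hat s$ and accuracy $\alpha$, which misses $u=s-\alpha\hat s$ paths, and analyzed weighted $\ell_1$ minimization with i.i.d. Gaussian pilots. When a fixed fraction of the paths is missed and $\hat s=O(s)$, their estimate is of order $u\log(M/s)$. This leaves open how much of the overhead is due to the method and how much is unavoidable.

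We answer that question for Rayleigh-faded sparse channels in the large-system regime of Section II. If the SNR before beamforming is $(M/s)^{\gamma+o(1)}$ and tends to infinity, the minimum numbers of pilots for vanishing error, without and with feedback, are

$$
N_{\rm open}\sim\max\Big\{s,\ \frac{s-\alpha\hat s}{1-e^{-\gamma}}\Big\},\qquad
N_{\rm closed}\sim\max\Big\{s,\ \frac{s-\alpha\hat s}{1-e^{-\gamma}/2}\Big\}. \tag{1}
$$

The first formula is for $\gamma>0$. The second includes $\gamma=0$ if $\log s/\log\log M\to\infty$.

Both formulas come from one tradeoff. Stronger illumination of a path reveals more about its location. However, the unknown gain of that path then occupies one signal dimension at every lower power level, and that dimension cannot carry location information. The best pilots resolve this conflict separately at each power level.

### A. Related Works

Partial support information was incorporated into $\ell_1$ recovery in [2], [3]. In [1] and [3], its benefit depends on the accuracy $\alpha$ being high enough. In (1), only the number $\alpha\hat s$ of correct indices matters.

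Information-theoretic limits for i.i.d. Gaussian designs were studied in [4], [5]. For $s$ proportional to $M$, Wu and Verdú [6] showed that the threshold for noise-stable recovery is $s$. In that regime the support has entropy $O(s)$, whereas here its entropy per missed path diverges. For arbitrary nonadaptive designs, constant-factor $\ell_2/\ell_2$ recovery needs order $s\log(M/s)$ measurements [7].

Closed-loop training for FDD massive MIMO was studied in [8]. The closest results on adaptive sparse recovery are the $O(s\log\log(M/s))$ scheme of Indyk, Price and Woodruff [9], its refinement [10], and the lower bounds $\Omega(s)$ [11] and $\Omega(\log\log M)$ [12]. Those schemes handle arbitrary approximately sparse vectors, which ours does not. None of these bounds identifies a leading constant.

Our construction uses three known ideas: successive decoding with unequal powers [13], cancellation by projection [14], [1], and shrinking a candidate set to raise the SNR [9]. Our converse uses an auxiliary output density [15], maximum-volume column selection [16], and the revelation of a small random subset of variables [17].

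### B. Contributions

1) We construct training schemes that attain (1). The closed-loop scheme superposes different search stages of different paths on the same pilots. Strong signals are cancelled afterwards, at the cost of one gain pilot per tracked path.

2) We prove matching converses for all pilots, feedback strategies and estimators. The main tool is a family of bounds on the mutual information, one for each power level, which integrate to (1).

3) We find how much of the support must be known to reach the genie-aided overhead. The fraction is $e^{-\gamma}$ without feedback and $e^{-\gamma}/2$ with feedback.

### C. Organization and Notations

Section II gives the model and Section III the schemes. Section IV establishes the thresholds, Section V evaluates them, and Section VI concludes. The supporting results are proved in the appendices.

*Notations:* Logarithms are natural, $\log_+x=\max\{0,\log x\}$, and $[n]=\{1,\dots,n\}$. We write $(\cdot)^H$ for the Hermitian transpose, $\|\cdot\|$ for the Euclidean norm, $I(\cdot\,;\cdot)$ for mutual information and $\mathsf h(\cdot)$ for differential entropy.

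## II. System Model

### A. Sparse Massive MIMO Channels

The angular transform is unitary, so we express both the channel and the pilots in the angular domain. The channel $\mathbf h\in\mathbb C^M$ has an unknown support $T$ of size $s$, and its nonzero entries are independent $\mathcal{CN}(0,1)$. We call the coordinates *bins* and the elements of $T$ *paths*. The user observes

$$
y_t=\mathbf a_t\mathbf h+z_t,\qquad \|\mathbf a_t\|^2\le P:=\rho M/s,\qquad t=1,\dots,N, \tag{2}
$$

with independent $\mathcal{CN}(0,1)$ noise. Thus $\rho$ is the SNR of an isotropic full-power pilot. The rows $\mathbf a_t$ form the training matrix $\mathbf A$.

A scheme consists of a rule for choosing the pilots and an estimator $\hat{\mathbf h}$. Both may use shared randomness. In an *open-loop* scheme, $\mathbf A$ does not depend on the observations. In a *closed-loop* scheme, $\mathbf a_t$ may depend on $y_1,\dots,y_{t-1}$.

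### B. Partial Support Information

Both ends know $s$, a set $\widehat T$ of $\hat s$ bins, and the integer $\alpha\hat s=|T\cap\widehat T|$. The number of missed paths is $u=s-\alpha\hat s$. The normalized mean-square error is

$$
\mathrm{NMSE}=\max_T\ \frac1s\,\mathbb E\|\hat{\mathbf h}-\mathbf h\|^2,
$$

where $T$ ranges over the supports consistent with this information.

Put $L=\log(M/s)$. Throughout, we consider sequences of systems with

$$
s,\ L,\ \rho\to\infty,\qquad \hat s=O(s),\qquad \frac us\to\mu\in[0,1],\qquad \frac{\log\rho}{L}\to\gamma\in[0,\infty). \tag{3}
$$

## III. Layered CSI Acquisition Using Partial Support Information

The schemes depend on two large integers $q$ and $k$, which stay fixed as the system grows. Set

$$
b=q+4,\qquad m=bk,\qquad H_0=c\log\rho,
$$

where the small constant $c>0$ is chosen in Appendix B. A *frame* is a block of $m$ pilots. A *code matrix* has $m$ rows and independent entries, uniform on the complex unit disk.

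### A. Groups and Subspace Decoding

Let $k'=k-k^{2/3}$. Partition the complement of $\widehat T$ uniformly at random into $K_{\rm out}$ *outer groups* of $\lfloor k'(M-\hat s)/u\rfloor$ bins. Likewise partition $\widehat T$ into $K_{\rm in}$ *inner groups* of $n_{\rm in}=\lfloor k'\hat s/(s-u)\rfloor$ bins. The last group of each kind may be smaller.

If $\mu=0$, form no outer groups. If $\mu=1$, form no inner groups and set $n_{\rm in}=1$. Omitted bins receive no energy and are estimated as zero, which adds $o(1)$ to the NMSE.

Let $n$ be the maximum of $\lceil M/s\rceil$ and all group sizes. Then $n=O(M/s)$ and $n_{\rm in}=O(1)$. The number of paths in a group is hypergeometric, with mean at most $k'$ and variance at most $k$. Hence

$$
\mathbb P(\text{a given group has more than }k\text{ paths})\le k^{-1/3}. \tag{4}
$$

The *subspace decoder* is given a vector $\mathbf y\in\mathbb C^m$, a code matrix $\mathbf G$, a subspace $W$ and a tolerance $\epsilon$. It returns a smallest set $S$ of at most $k$ columns such that

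$$
\operatorname{dist}(\mathbf y,\ W+\operatorname{span}\mathbf G_S)\le\epsilon .
$$

If there is no such set, it returns the empty set.

*Lemma 1:* Fix $\mathbf f\in\mathbb C^D$ with at most $k$ nonzero entries, each of modulus at least $\kappa$. Fix $W$ with $\dim W\le m-k-\ell$, where $\ell\ge1$. With probability at least $1-C_mD^k(\epsilon/\kappa)^{2\ell}$ over $\mathbf G$, the decoder returns $\operatorname{supp}\mathbf f$ for every $\mathbf y$ satisfying $\operatorname{dist}(\mathbf y-\mathbf G\mathbf f,W)\le\epsilon$.

*Proof:* See Appendix A. ∎

### B. Stacking with Compressed-Domain Cancellation

Let $J\le b-1$ be the largest integer with $\sum_{j=1}^J1/(b-j)<\gamma$, and let $J=0$ if $\gamma=0$. Comparison with an integral gives

$$
J/b\to1-e^{-\gamma}\quad\text{as }q\to\infty. \tag{5}
$$

A *stack* has positions $j=1,\dots,b-1$. Position $j$ can hold one group of at most $n_j$ bins, where $n_j=n$ for $j\le J$ and $n_j=n_{\rm in}$ otherwise. Define

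$$
\beta_j=\frac{\log n_j}{b-j}+H_0,\qquad Q_j=\exp\Big(\sum_{i=j}^{b-1}\beta_i\Big). \tag{6}
$$

All groups of a stack share one frame. The bins in position $j$ receive the pilot columns $\sqrt{Q_j}\,\mathbf G_j$, where the $\mathbf G_j$ are independent code matrices.

The user decodes the positions in increasing order. At position $j$, it divides the frame by $\sqrt{Q_j}$ and runs the subspace decoder with tolerance $e^{-\beta_j/2+H_0/8}$. The subspace $W$ is the span of the columns already decoded. Finally, it estimates all gains in the stack by least squares on the decoded columns.

The **open-loop scheme** uses

$$
F=\Big\lceil\max\Big\{\frac{K_{\rm out}}J,\ \frac{K_{\rm out}+K_{\rm in}}{b-1}\Big\}\Big\rceil \tag{7}
$$

frames, each carrying one stack, where $0/0=0$. Outer groups take positions $j\le J$, and inner groups take any remaining positions. Thus $N=bkF$.

### C. Tracking with Delayed Cancellation

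Feedback lets the BS concentrate its power on fewer bins, which creates power levels above the stack. Choose $\eta\in(0,1)$ so small that

$$
(1+\eta)^q\le2,\qquad \frac{(q+2)\eta}{1+\eta}\ge\Big(1+\frac1q\Big)\big((1+\eta)^q-1\big).
$$

Define

$$
H_r=(1+\eta)^rH_0,\qquad w_r=H_r-H_{r-1},\qquad D_r=\lceil e^{(q+2)w_r}\rceil .
$$

The choice of $\eta$ ensures that

$$
\log D_r\ge(1+1/q)(H_{r+q}-H_r). \tag{8}
$$

Let $R$ be the largest $r$ with $H_r\le\log n$. For $r\in[R]$, *band* $r$ is the per-bin power level $Q_1e^{H_r}$. Put $d_r=2^{R-r}-1$.

There are $qF$ *tracking positions* $(i,j)\in[q]\times[F]$, each holding at most one group. The bins of a tracked group receive distinct, uniformly random addresses in $[n]$. The group keeps at most $k$ *candidate cells* of addresses, starting from the single cell $[n]$. The group in position $(i,j)$ visits the bands $r=i,i+q,i+2q,\dots$ up to $R$, and performs the following steps in each.

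1) *Split.* Every cell is divided into $D_r$ subcells of nearly equal size, some possibly empty.

2) *Transmit.* In frame $j-d_r$, draw a fresh code matrix $\mathbf G$ with one column for each subcell of a candidate cell. Every bin in such a subcell receives that column, multiplied by $\sqrt{Q_1e^{H_r}}$. The group therefore contributes $\sqrt{Q_1e^{H_r}}\,\mathbf G\mathbf f$ to the frame, where $\mathbf f$ lists the sums of $\mathbf h$ over these subcells.

3) *Cancel.* Wait until all groups in higher bands of that frame have been finished, as defined below. Subtract their estimated contributions.

4) *Decode.* Divide by $\sqrt{Q_1e^{H_r}}$ and run the subspace decoder with $W=\{\mathbf 0\}$ and tolerance $\epsilon_r=e^{-(1/2-\zeta)w_r}$, where $\zeta=1/(8b)$. The returned subcells become the candidates, and their indices are fed back.

The groups with index $j$ are *finished* immediately after frame $j$. Appendix B shows that by then all their bands have been decoded and each candidate cell contains at most one bin. Each surviving bin receives one *gain pilot* of power $P$, and its estimate is the observation divided by $\sqrt P$. The other bins of the group are estimated as zero.

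The **closed-loop scheme** takes

$$
F=\Big\lceil\max\Big\{\frac{K_{\rm out}}{q+J},\ \frac{K_{\rm out}+K_{\rm in}}{q+b-1}\Big\}\Big\rceil \tag{9}
$$

and uses the frames $1-d_1,\dots,F$. Each of the frames $1,\dots,F$ also carries a stack, which is decoded after all tracked groups have been subtracted. Outer groups take tracking positions or stack positions $j\le J$. Inner groups take any remaining positions. Including the gain pilots,

$$
N\le(b+q)kF+m2^R. \tag{10}
$$

In both schemes, the final estimate of each group is projected onto the ball of radius $2\sqrt k$. Cancellation uses the estimates before this projection.

## IV. Phase Transition Analysis

Define

$$
\Theta_{\rm open}=\max\Big\{1,\frac{\mu}{1-e^{-\gamma}}\Big\},\qquad
\Theta_{\rm closed}=\max\Big\{1,\frac{\mu}{1-e^{-\gamma}/2}\Big\}.
$$

At $\gamma=0$, we set $\Theta_{\rm open}=\infty$ if $\mu>0$ and $\Theta_{\rm open}=1$ if $\mu=0$.

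*Theorem 2:* Assume (3). Consider either open-loop or closed-loop schemes, and let $\Theta$ be the corresponding constant.

1) Every sequence of schemes with $\mathrm{NMSE}\to0$ satisfies $\liminf N/s\ge\Theta$.

2) Suppose that $\Theta<\infty$. In the closed-loop case with $\gamma=0$, suppose also that $\log s/\log\log M\to\infty$. Then some sequence of schemes has $N/s\to\Theta$ and $\mathrm{NMSE}\to0$.

Solving $\Theta=1$ gives the amount of prior knowledge that is worth acquiring.

*Corollary 3:* Under the assumptions of Theorem 2, the genie-aided overhead $(1+o(1))s$ is achievable with vanishing NMSE if and only if

$$
\lim\frac{\alpha\hat s}{s}\ge e^{-\gamma}\ \ \text{(open loop)},\qquad
\lim\frac{\alpha\hat s}{s}\ge\frac{e^{-\gamma}}2\ \ \text{(closed loop)}.
$$

### A. Achievability

*Proposition 4:* Under the assumptions of Theorem 2-2), fix sufficiently large $q$ and $k$. For a suitable $c>0$ and all large systems, the schemes of Section III are causal and satisfy (2). The closed-loop scheme has $2^R=o(s)$. For both schemes,

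$$
\limsup\mathrm{NMSE}\le C_qk^{-1/6},
$$

where $C_q$ does not depend on $k$.

*Proof:* See Appendix B. ∎

*Proof of Theorem 2-2):* Let the system grow, and then let $k\to\infty$. The NMSE tends to zero, while $kK_{\rm out}/s\to\mu$ and $kK_{\rm in}/s\to1-\mu$. By (7), (9) and (10), the limiting values of $N/s$ are at most

$$
\max\Big\{\frac{b\mu}J,\frac b{b-1}\Big\}\qquad\text{and}\qquad
\max\Big\{\frac{(b+q)\mu}{q+J},\frac{b+q}{b+q-1}\Big\},
$$

respectively. By (5), these tend to $\Theta_{\rm open}$ and $\Theta_{\rm closed}$ as $q\to\infty$. A diagonal choice of $q$ and $k$ gives the required sequence, padded with unused pilots if necessary. ∎

### B. Converse

It suffices to treat subsequences on which $N=O(s)$. Given $T$, the shared randomness and the observations, the gains are Gaussian with covariance $(\mathbf I+\mathbf A_T^H\mathbf A_T)^{-1}$. This also holds with feedback, since the likelihood is still proportional to $\exp(-\|\mathbf y-\mathbf A\mathbf h\|^2)$. The covariance has trace at least $s-N$, so

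$$
\mathrm{NMSE}\ge1-N/s. \tag{11}
$$

This settles the case $\mu=0$. Assume from now on that $\mu>0$.

Fix an admissible choice of $T\cap\widehat T$. Outside $\widehat T$, fix $u$ disjoint blocks of $n_0=\lfloor(M-\hat s)/u\rfloor$ bins, so that $\log n_0=L+O(1)$. Place path $j$ at an independent uniform location $\theta_j$ in block $j$, and call its gain $g_j$. The average error under this prior is at most $s\cdot\mathrm{NMSE}$.

Condition on the shared randomness and on $\mathbf h_{\widehat T}$, and subtract the contribution of $\mathbf h_{\widehat T}$ from the observations. This subtraction is causally invertible. All quantities below are conditional on these variables and then averaged over them. The model becomes

$$
\mathbf y=\mathbf V\mathbf g+\mathbf z,
$$

where column $\mathbf v_j$ of $\mathbf V$ is column $\theta_j$ of $\mathbf A$. Row $t$ of $\mathbf A$ is a deterministic function of $y_1,\dots,y_{t-1}$.

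For a power level $\tau\ge1$, define

$$
\Psi(\tau)=\mathbb E\log\det(\mathbf I+\mathbf V\mathbf V^H/\tau),\qquad
\nu(\tau)=\mathbb E\operatorname{tr}\big[\mathbf V\mathbf V^H(\tau\mathbf I+\mathbf V\mathbf V^H)^{-1}\big].
$$

Then $\nu(\tau)=-\tau\Psi'(\tau)$. It measures the number of dimensions that the gains occupy at level $\tau$. The Gaussian posterior above gives

$$
I(\boldsymbol\theta,\mathbf g;\mathbf y)=I(\boldsymbol\theta;\mathbf y)+\Psi(1). \tag{12}
$$

The next lemma is the central estimate. To describe $\mathbf y$ down to level $\tau$, it is enough to name about $\nu(\tau)$ paths, and these lie among the bins that received substantial energy.

*Lemma 5:* Let $M_\tau=\min\{M,NPL/\tau\}$. Uniformly in $\tau\ge1$, every closed-loop scheme with $N=O(s)$ satisfies

$$
I(\boldsymbol\theta,\mathbf g;\mathbf y)\le N\log\tau+\Psi(\tau)+\nu(\tau)\log_+\frac{M_\tau}s+O(sL^{2/3}). \tag{13}
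$$

For an open-loop scheme, (13) also holds with $M_\tau/n_0$ in place of $\nu(\tau)$.

*Proof:* See Appendix C. ∎

*Proof of Theorem 2-1):* Let $\hat\theta_j$ maximize $|\hat h_i|$ over block $j$. If $\hat\theta_j\ne\theta_j$, the squared error in that block is at least $|g_j-\hat h_{\theta_j}|^2+|\hat h_{\theta_j}|^2\ge|g_j|^2/2$. Since $\mathbb P(|g_j|^2<\delta)\le\delta$, every $\delta>0$ satisfies

$$
\sum_j\mathbb P(\hat\theta_j\ne\theta_j)\le u\delta+2s\,\mathrm{NMSE}/\delta .
$$

The left side is therefore $o(s)$. Fano's inequality, applied to each block, yields

$$
I(\boldsymbol\theta;\mathbf y)\ge uL-o(sL). \tag{14}
$$

For $0\le v\le1+\gamma$, put

$$
\phi(v)=u+\int_0^v\nu(e^{v'L})\,dv'-Nv,\qquad x(v)=\min\{1,\,1+\gamma-v\}.
$$

Take $\tau=e^{vL}$. Then $\Psi(1)-\Psi(\tau)=L\int_0^v\nu(e^{v'L})\,dv'$, and $\log_+(M_\tau/s)\le x(v)L+o(L)$ uniformly in $v$. Combining (12)–(14) and using $\nu\le u$, we obtain

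$$
\phi(v)\le x(v)\,\nu(e^{vL})+o(s)=x(v)\big(\phi'(v)+N\big)+o(s), \tag{15}
$$

again uniformly in $v$.

Let $\omega(v)=e^{-\min\{v,\gamma\}}$. The function $\omega x$ is continuous, and $(\omega x)'=-\omega$ for $v\ne\gamma$. Hence (15) implies

$$
(\omega x\phi)'\ge-N\omega x-o(s). \tag{16}
$$

The product $\omega x\phi$ equals $u$ at $v=0$ and vanishes at $v=1+\gamma$. Integrating (16) gives

$$
u\le N\int_0^{1+\gamma}\omega x\,dv+o(s)=N\Big(1-\frac{e^{-\gamma}}2\Big)+o(s).
$$

Together with (11), this is the closed-loop converse.

For an open-loop scheme, integrate (16) only up to $\gamma$:

$$
u\le N(1-e^{-\gamma})+e^{-\gamma}\phi(\gamma)+o(s).
$$

For any fixed $v\in(\gamma,1+\gamma]$, we have $M_\tau/n_0=O(s\rho Le^{-vL})=o(s)$. The second part of Lemma 5 then gives $\phi(v)\le o(s)$. Since $\phi'\ge-N$, it follows that $\phi(\gamma)\le N(v-\gamma)+o(s)$. Letting $v\downarrow\gamma$ yields $u\le N(1-e^{-\gamma})+o(s)$.

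For $\gamma>0$, this and (11) prove the open-loop converse. For $\gamma=0$, it shows that no subsequence can have $N=O(s)$. ∎

## V. Numerical Results

Table I evaluates the thresholds. Its entries are limits computed from the formulas, not simulation results.

For comparison, it includes a lower bound for i.i.d. $\mathcal{CN}(0,P/M)$ pilots with any estimator. For these pilots, $I(\mathbf h;\mathbf y\mid\mathbf A)\le N\log(1+\rho)$. If $N\ge s$, the Bartlett decomposition gives $\mathbb E\log\det(\mathbf A_T^H\mathbf A_T)\ge s\log\rho-O(s)$. Applying the arguments for (12) and (14) without revealing any gains, we find that vanishing NMSE requires $\liminf N/s\ge1+\mu/\gamma$.

**Table I.** Pilots per path without support information ($\mu=1$), and the fraction of the support that must be known to reach one pilot per path.

| $\gamma$ | i.i.d. Gaussian (lower bound) | Optimal open loop | Optimal closed loop | Fraction, open loop | Fraction, closed loop |
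|---|---|---|---|---|---|
| 0 | $\infty$ | $\infty$ | 2 | 1 | 0.5 |
| 0.25 | 5 | 4.52 | 1.64 | 0.78 | 0.39 |
| 0.5 | 3 | 2.54 | 1.44 | 0.61 | 0.30 |
| 1 | 2 | 1.58 | 1.23 | 0.37 | 0.18 |
| 2 | 1.5 | 1.16 | 1.07 | 0.14 | 0.07 |

Since $1/(1-e^{-\gamma})<1+1/\gamma$, i.i.d. Gaussian pilots are strictly suboptimal whenever $\mu,\gamma>0$, even among open-loop designs. They also cannot reach the genie-aided overhead while a positive fraction of the support is missed.

## VI. Conclusions

For a single user with an exactly sparse Rayleigh channel, Theorem 2 gives the leading-order training requirement in the regime (3), with and without feedback. Incorrect entries in a support estimate of size $O(s)$ cost nothing at this order. Correct entries reduce the overhead linearly until it reaches the genie-aided value.

The results are asymptotic and give no guarantee for a particular array size. The closed-loop scheme assumes error-free feedback without delay, and the decoder's running time is exponential in $k$. Off-grid paths and pilots shared by several users are not covered.

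## Appendix A: Proof of Lemma 1

Fix $S$ with $|S|\le k$ that omits some $i\in\operatorname{supp}\mathbf f$, and condition on all columns except the $i$th. The orthogonal complement of $W+\operatorname{span}\mathbf G_S$ contains an $\ell$-dimensional complex subspace. Column $i$ has bounded density and bounded support, so its projection onto this subspace has density bounded by a constant depending only on $m$. Therefore

$$
\mathbb P\big(\operatorname{dist}(\mathbf G\mathbf f,\,W+\operatorname{span}\mathbf G_S)\le2\epsilon\big)\le C_m(\epsilon/\kappa)^{2\ell}.
$$

There are at most $(k+1)D^k$ such sets. Outside the union of these events, every set that passes the decoder's test contains $\operatorname{supp}\mathbf f$. The set $\operatorname{supp}\mathbf f$ itself passes, so it is the unique smallest one. ∎

## Appendix B: Proof of Proposition 4

Here $C$ may depend on $q$, $k$ and the constants implicit in (3), but not on $r$ or the system size.

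*1) Causality.* Consider band $r<R$ of a group with index $j$. The groups above it in frame $j-d_r$ have indices at most

$$
j-d_r+d_{r+1}=j-d_{r+1}-1 .
$$

By induction on time, they are finished before frame $j-d_{r+1}$ begins. Band $r$ can thus be decoded before that frame. This precedes the group's next transmission, if there is one, in frame $j-d_{r+q}\ge j-d_{r+1}$. Band $R$ needs no cancellation. Hence all bands of the group are decoded by the end of frame $j$.

*2) Resolution and power.* Take $c$ small enough that eventually $H_0\le(\log n)/(4q)$. In particular, $R\ge q$.

Let $\Delta_r$ be the product of the splitting factors that a group uses before band $r$. Its cells then have at most $\lceil n/\Delta_r\rceil$ addresses. Summing (8) and using $H_q\le2H_0$ gives

$$
\log\Delta_r\ge(1+1/q)(H_r-2H_0). \tag{17}
$$

If $r$ is the group's last band, then $H_{r+q}>\log n$, and the same estimate gives $\Delta_{r+q}\ge n$. The final cells therefore contain at most one address.

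Groups in the same frame occupy disjoint bins. By (17), each pilot in a frame has energy at most

$$
bnQ_1+kQ_1\sum_{r=1}^R\big(e^{H_r}+ne^{4H_0}e^{-H_r/q}\big)\le CnQ_1e^{4H_0}.
$$

Let $\gamma'=\sum_{j\le J}1/(b-j)$. By (6),

$$
\log(Q_1e^{4H_0})=\gamma'L+(b+3)c\log\rho+O(1).
$$

Either $\gamma'<\gamma$, or $\gamma'=\gamma=0$. In both cases, a small $c$ makes $Q_1e^{4H_0}=o(\rho)$. Since $n=O(M/s)$, the constraint (2) holds eventually.

Finally, $(1+\eta)^R\le(\log n)/H_0$, so $2^R$ is at most a fixed power of $CL/\log\rho$. This is bounded if $\gamma>0$. If $\gamma=0$, it is $o(s)$ by the growth assumption on $s$.

*3) Tracking errors.* Say that a group suffers a *loss in band* $r$ if one of its paths lies in a candidate cell before that band but not after it. Let $p_r$ be the largest probability of this event over all groups.

Fix a frame and $r\ge0$. Call the frame *clear above* $r$ if, for every $r'>r$, the group occupying band $r'$ suffers no loss in band $r'$ or later. A union bound gives

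$$
\mathbb P(\text{not clear above }r)\le\sum_{d\ge1}d\,p_{r+d}, \tag{18}
$$

where $p_r=0$ for $r>R$.

If the frame is clear above $r$, every path transmitted in a higher band has received a gain pilot. Cancellation then leaves only the bands up to $r$, the stack, and a noise vector $\boldsymbol\xi$ with entries

$$
\xi_t=z_t-\sum_i a_{t,i}\,z^{(i)}/\sqrt P .
$$

The sum runs over the cancelled bins, and $z^{(i)}$ is the noise on the gain pilot of bin $i$. This formula defines $\boldsymbol\xi$ whether or not the frame is clear. Each bin and its coefficient are determined before its gain pilot is sent, so the terms are orthogonal in mean square. By (2), $\mathbb E\|\boldsymbol\xi\|^2\le2m$.

Now let $r\ge1$ and $\kappa_r=e^{-\zeta w_r}$. In a frame that is clear above $r$, a loss in band $r$ requires one of the following four events. We bound their probabilities without conditioning on clearness.

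- *The vector $\mathbf f$ has more than $k$ nonzero entries.* For $r\le q$, the probability is at most $k^{-1/3}$ by (4). For $r>q$, two paths of the group must share a cell before splitting. A given pair does so with probability at most $(\lceil n/\Delta_r\rceil-1)/(n-1)\le1/\Delta_r$, and the expected number of pairs is at most $k^2$. The probability is thus at most $k^2/D_{r-q}\le k^2e^{-w_r}$.

- *Some subcell containing a path has a sum of modulus below $\kappa_r$.* Given the addresses, each such sum is complex Gaussian with variance at least one. A union bound over all occupied subcells of the group, candidates or not, gives probability at most $k\kappa_r^2$.

- *The normalized disturbance exceeds $\epsilon_r$.* The lower bands, the stack and $\boldsymbol\xi$ contribute a vector of norm at most $e^{-w_r/2}(\sqrt m\sum_i|h_i|+\|\boldsymbol\xi\|)$. The sum runs over all bins of the groups in the lower bands and the stack. The expression in parentheses has mean at most $Cr$, so Markov's inequality gives probability at most $Cre^{-\zeta w_r}$.

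- *The first two events do not occur, but the code matrix is exceptional in Lemma 1.* This matrix is drawn after $\mathbf f$ is determined. Take $D\le kD_r$ and $\ell=(q+3)k$. The probability is at most
$$
C\exp\big(kw_r[(q+2)-(1-4\zeta)(q+3)]\big)\le Ce^{-w_r/2}.
$$
Lemma 1 holds for all disturbances at once, so it does not matter that the disturbance may depend on this matrix.

Combining these bounds with (18),

$$
p_r\le k^{-1/3}\mathbf 1_{\{r\le q\}}+Cre^{-\zeta w_r}+\sum_{d\ge1}d\,p_{r+d}.
$$

Multiply by $4^r$ and sum over $r$. Since $\sum_{d\ge1}d\,4^{-d}=4/9$, $w_r\ge\eta^2H_0r$ and $H_0\to\infty$, we obtain

$$
\sum_{r=1}^R4^rp_r\le4^{q+1}k^{-1/3}+o(1). \tag{19}
$$

This bounds the probability that a given tracked group suffers any loss. By (18), it also bounds the probability that a given frame is not clear above $0$. In the absence of a loss, a tracked group's error consists only of gain-pilot noise, whose expected energy is at most $k/P\to0$.

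*4) Stack errors.* Consider a frame that is clear above $0$. In the open-loop scheme this is automatic, with $\boldsymbol\xi=\mathbf z$.

Except with probability $bk^{-1/3}+o(1)$, every group in the stack has at most $k$ paths, all of modulus at least $\kappa=e^{-H_0/8}$. At position $j$, the normalized disturbance from later positions and from $\boldsymbol\xi$ is at most $e^{-\beta_j/2}$ times a variable of bounded mean. It exceeds the tolerance $\epsilon=e^{-\beta_j/2+H_0/8}$ with probability $o(1)$.

Apply Lemma 1 with $\ell=(b-j)k$, and with $W$ spanned by the columns of the true paths in earlier positions. This subspace is independent of $\mathbf G_j$. By (6), the exceptional probability is at most

$$
Cn_j^k\big(n_j^{-1/(b-j)}e^{-H_0/2}\big)^{(b-j)k}=o(1).
$$

Outside these events, induction on $j$ shows that all supports in the stack are decoded exactly.

The least-squares error is then at most $e^{-H_0/2}\|\boldsymbol\xi\|/\sigma$, where $\sigma$ is the smallest singular value of the unscaled code columns of the true paths. Given the number of paths, which takes finitely many values, $\sigma$ has a fixed law and is almost surely positive. The error thus tends to zero in probability.

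*5) Mean-square error.* Let $\mathbf x$ be the restriction of $\mathbf h$ to a group. By (4) and Chebyshev's inequality, $\mathbb P(\|\mathbf x\|^2>4k)\le2k^{-1/3}$. Also $\mathbb E\|\mathbf x\|^4\le3k^2$.

By Steps 3 and 4, outside an event of probability $C_qk^{-1/3}+o(1)$, we have $\|\mathbf x\|\le2\sqrt k$ and an estimation error of at most one. The final projection does not increase this error. On the exceptional event, the squared error after projection is at most $2\|\mathbf x\|^2+8k$.

By the Cauchy–Schwarz inequality, the expected squared error per group is at most $1+C_qk^{5/6}+o(1)$, after enlarging $C_q$. There are $O(s/k)$ groups, and all estimates are uniform in $T$. This proves the proposition. ∎

## Appendix C: Proof of Lemma 5

Put $\lambda=L^{1/3}$ and $I=I(\boldsymbol\theta,\mathbf g;\mathbf y)$. By (12) and the energy constraint,

$$
I\le u\log n_0+u\log(1+NP/u)=O(sL). \tag{20}
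$$

We bound $I=\mathsf h(\mathbf y)-N\log(\pi e)$ by constructing an auxiliary density for $\mathbf y$.

*1) Listing the illuminated bins.* Bin $i$ becomes *listed* at the first time $t$ with $\sum_{t'\le t}|a_{t',i}|^2>\tau/L$. Give the listed bins ranks in order of arrival, breaking ties by index. At most $M_\tau$ bins are ever listed, and the list at time $t$ is determined by $y_1,\dots,y_{t-1}$.

Form $\widetilde{\mathbf A}$ from $\mathbf A$ by zeroing each column before its listing time. Columns that are never listed become zero. Let $\tilde{\mathbf v}_j$ be column $\theta_j$ of $\widetilde{\mathbf A}$. Then

$$
\|\mathbf v_j-\tilde{\mathbf v}_j\|^2\le\tau/L. \tag{21}
$$

Mirsky's inequality [18] states that the $\ell_1$ distance between the ordered singular values of two matrices is at most the nuclear norm of their difference. For $\mathbf V$ and $\widetilde{\mathbf V}$, that norm is at most $u\sqrt{\tau/L}$. Both $\log(1+\sigma^2/\tau)$ and $\sigma^2/(\tau+\sigma^2)$ are $\tau^{-1/2}$-Lipschitz in $\sigma$. Replacing $\mathbf V$ by $\widetilde{\mathbf V}$ therefore changes each of $\Psi(\tau)$ and $\nu(\tau)$ by at most $u/\sqrt L$.

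*2) Selecting representative paths.* For $B\subseteq[u]$, let

$$
\mathbf C_B=\tau\mathbf I+\sum_{j\in B}\tilde{\mathbf v}_j\tilde{\mathbf v}_j^H .
$$

Choose $B=B(\boldsymbol\theta,\mathbf y)$ to maximize $(1+\lambda)^{-|B|}\det\mathbf C_B$. Comparing $B$ with the sets obtained by adding or removing one element gives

$$
\tilde{\mathbf v}_j^H\mathbf C_B^{-1}\tilde{\mathbf v}_j\le\lambda\quad(j\notin B),\qquad
\tilde{\mathbf v}_j^H\mathbf C_B^{-1}\tilde{\mathbf v}_j\ge\frac\lambda{1+\lambda}\quad(j\in B). \tag{22}
$$

In particular, every path in $B$ is listed. Summing the second inequality gives $|B|\le(1+1/\lambda)\operatorname{tr}(\mathbf I-\tau\mathbf C_B^{-1})$. Since $\mathbf C_B\preceq\mathbf C_{[u]}$, Step 1 yields

$$
\mathbb E|B|\le\nu(\tau)+O(s/\lambda),\qquad
\mathbb E\log\det\mathbf C_B\le N\log\tau+\Psi(\tau)+O(s). \tag{23}
$$

For an open-loop scheme, the list is independent of $\boldsymbol\theta$. In that case we also have

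$$
\mathbb E|B|\le M_\tau/n_0. \tag{24}
$$

*3) Revealing a small sample.* With feedback, the paths outside $B$ may add coherently. We predict their sum from a random sample.

Let $S$ contain each $j\in[u]$ with probability $1/\lambda$, independently of each other and of everything else. Write $X_j=(\theta_j,g_j)$ and $\Xi=(S,X_S)$. Because the $X_j$ are independent, $I(X_j;\mathbf y\mid X_E)\le I(X_j;\mathbf y\mid X_{[j-1]})$ for every $E\subseteq[j-1]$. The chain rule and (20) give

$$
I(\Xi;\mathbf y)\le I/\lambda=O(sL^{2/3}). \tag{25}
$$

*4) A causal auxiliary density.* Fix $\Xi$ and a set $Z\subseteq[\lfloor M_\tau\rfloor]$ of at most $u$ ranks. Every vector $\mathbf y$ determines $\mathbf A$, the list and $\widetilde{\mathbf A}$. Let $\mathbf C^Z$ be $\tau\mathbf I$ plus the outer products of those columns of $\widetilde{\mathbf A}$ whose ranks lie in $Z$. Define

$$
\mathbf e_j=\begin{cases}\mathbf v_j-\tilde{\mathbf v}_j,&\theta_j\text{ has a rank in }Z,\\ \mathbf v_j,&\text{otherwise,}\end{cases}
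\qquad \mathbf m^Z=\lambda\sum_{j\in S}g_j\mathbf e_j,
$$

and

$$
f_Z(\mathbf y\mid\Xi)=\frac{\exp\big(-(\mathbf y-\mathbf m^Z)^H(\mathbf C^Z)^{-1}(\mathbf y-\mathbf m^Z)\big)}{\pi^N\det\mathbf C^Z}.
$$

Although $\mathbf m^Z$ and $\mathbf C^Z$ depend on $\mathbf y$, this is a probability density. A bin that is not listed by time $t$ has zeros in the first $t$ rows of $\widetilde{\mathbf A}$. Hence the first $t$ entries of $\mathbf m^Z$ and the leading $t\times t$ block of $\mathbf C^Z$ depend on $\mathbf y$ only through $y_1,\dots,y_{t-1}$. The Cholesky factorization therefore writes $f_Z$ as a product of Gaussian densities in $y_t$ whose parameters depend only on the past. Integrating in the order $y_N,\dots,y_1$ gives one.

Mix these densities with weights $\varpi(Z)$, obtained by choosing the size of $Z$ uniformly and then choosing $Z$ uniformly among the sets of that size. The inequality $\binom Kd\le(K/s)^de^s$ gives

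$$
-\log\varpi(Z)\le|Z|\log_+(M_\tau/s)+O(s). \tag{26}
$$

By nonnegativity of relative entropy, $\mathsf h(\mathbf y\mid\Xi)$ is at most the expected negative logarithm of the mixture. For each realization, keep only the term in which $Z$ consists of the ranks of the paths in $B$. For that term $\mathbf C^Z=\mathbf C_B$, so

$$
\begin{aligned}
\mathsf h(\mathbf y\mid\Xi)\le{}&\ \mathbb E|B|\,\log_+(M_\tau/s)+\mathbb E\log\det\mathbf C_B\\
&+\mathbb E\big[(\mathbf y-\mathbf m^Z)^H\mathbf C_B^{-1}(\mathbf y-\mathbf m^Z)\big]+O(s).
\end{aligned} \tag{27}
$$

*5) The quadratic term.* For this choice of $Z$,

$$
\mathbf y-\mathbf m^Z=\Big(\mathbf z+\sum_{j\in B}g_j\tilde{\mathbf v}_j\Big)+\sum_{j=1}^u\big(1-\lambda\mathbf 1_{\{j\in S\}}\big)g_j\mathbf e_j .
$$

Measure squared norms with the matrix $\mathbf C_B^{-1}$. We have $\mathbf C_B=\mathbf K\mathbf K^H$ with $\mathbf K=[\sqrt\tau\,\mathbf I,\ \widetilde{\mathbf V}_B]$, and $\mathbf K^H\mathbf C_B^{-1}\mathbf K$ is an orthogonal projection. The first term therefore has squared norm at most $\|\mathbf z\|^2/\tau+\|\mathbf g\|^2$.

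For the second term, condition on $(\boldsymbol\theta,\mathbf g,\mathbf y)$. This fixes $B$, $\mathbf C_B$ and all the $\mathbf e_j$. The coefficients $1-\lambda\mathbf 1_{\{j\in S\}}$ remain independent, with mean zero and variance $\lambda-1$. By (21) and (22),

$$
\mathbf e_j^H\mathbf C_B^{-1}\mathbf e_j\le2\lambda+2/L\le4\lambda .
$$

All cross terms vanish in expectation, so the quadratic term in (27) is at most $N+u+4\lambda^2u=O(sL^{2/3})$.

Finally, $\mathsf h(\mathbf y)=\mathsf h(\mathbf y\mid\Xi)+I(\Xi;\mathbf y)$ and $\log_+(M_\tau/s)\le L$. Substituting (23), (25) and (27) proves (13). Using (24) to bound $\mathbb E|B|$ proves the open-loop statement. ∎
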